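# Weak Verifiers and the Limits of Escaping Wrong Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

A register of $N$ majority-updated slots holds a wrong consensus, and its only source of truth is a verifier that is right with probability $\frac12+\gamma$. In Gupta's mean-field analysis, one pulse of $N\log(1+\frac1{2\gamma})$ checks is optimal however small $\gamma$ is. We determine the cost for a finite register, minimized over all schedules fixed in advance. For $\gamma\gg N^{-3/4}$, failure probability $\delta$ costs asymptotically $N\log(1+\frac1{2\gamma})+\frac32\Phi^{-1}(1-\delta)^2\gamma^{-2}$ checks. When also $\gamma\ll N^{-1/2}$, a single pulse fails at every length, and an asymptotically optimal schedule holds the register at its pitchfork by checking one step in three. Between the scales $1/N$ and $N^{-3/4}$, the cost has order $N^{3/2}\exp\Theta(N^{-3}\gamma^{-4})$. Below a constant multiple of $1/N$, no budget suffices. The last two lower bounds come from an estimate of the total influence of the checks that holds for every schedule.

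## 1. Introduction

An unreliable verifier is useful only if its outputs are pooled. In a shared register with no separate tally, the register itself must do the pooling. Checks overwrite earlier evidence, while majority updates amplify whichever value is ahead. The schedule therefore decides how much evidence the register can retain.

Gupta [1] studies verification budgets for such a register. His Theorem 1 allows verifier error $\varepsilon=\frac12-\gamma$. Starting from wrong consensus under majority-of-three, it gives a deterministic cost of $\log(1+\frac1{2\gamma})$ checks per slot, approached by one pulse. His finite-population budget laws assume a perfect verifier. The deterministic formula suggests that verifier quality hardly matters. We ask how weak the verifier can really be.

Let $K_\delta$ be the least number of checks with which some schedule fails with probability at most $\delta$. Majority updates are free and unlimited. Put $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. Our answer is

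$$
K_\delta\;
\begin{cases}
\sim N\log\!\big(1+\tfrac1{2\gamma}\big)+\dfrac{3z_\delta^2}{2\gamma^2}, & \gamma\gg N^{-3/4},\\[2mm]
\asymp N^{3/2}\exp\Theta\big(N^{-3}\gamma^{-4}\big), & C_\delta/N\le\gamma\le N^{-3/4},\\[1mm]
=\infty, & \gamma\le c_\delta/N.
\end{cases}
\tag{1}
$$

An external tally of verifier outputs would need about $z_\delta^2/(4\gamma^2)$ checks. Where the second term in the first line dominates, the best schedule therefore needs asymptotically six times as many. A polynomial budget exists exactly when $\gamma=\Omega(N^{-3/4}(\log N)^{-1/4})$.

## 2. Related work and contribution boundary

The model and the deterministic cost are from [1]. Budgeted timing of influence in an urn was studied by Kumar, Sahasrabudhe and Moharir [2].

That a weak bias can select a branch near a pitchfork goes back to Kondepudi and Nelson [3]. Ali, Khan and Ahmad [4] recently gave a selection law for annealed Curie–Weiss sampling, in which the weak-field preference grows as the fourth root of the cooling time. The critical time scale $N^{3/2}$ and the quartic barrier near criticality are known for Curie–Weiss dynamics [5, 6]. Our upper bounds use these mechanisms, and we do not claim them as new.

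Hellman and Cover [7] showed that a time-invariant automaton needs order $1/\gamma$ states to detect a bias $\gamma$. This explains the scale $1/N$ for checking at a constant rate. It does not apply to schedules, because a time-varying rule with four states can have vanishing error [8]. The last line of (1) shows that no time variation of these two update types achieves this.

Our contribution is the optimization over all schedules, including pulse trains and schedules varying on many time scales. We know of no earlier matching lower bounds of this kind for majority or Curie–Weiss dynamics. The proofs use standard tools: the Margulis–Russo influence formula, as in work on the coin problem [9], the Gaussian level-one inequality, and entropy production. Lemma 8 is in the spirit of the rapid mixing of the absolute magnetization in [10].

## 3. A register with a weak verifier

Let $N=2n$ be even, and fix $\delta\in(0,\frac12)$. Code correct slots as $+1$ and wrong slots as $-1$. Let $S_t$ be half their sum, with $S_0=-n$. At state $s$ write $m=s/n$.

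Each step overwrites a uniformly chosen slot. An *ordinary step* writes the majority of three slots sampled with replacement. A *check* writes an independent value that is correct with probability $\frac12+\gamma$, where $0<\gamma\le\frac12$. The written value has mean $\beta=(3m-m^3)/2$ or $\beta=2\gamma$, respectively. The up and down probabilities are

$$
p(s)=\tfrac14(1-m)(1+\beta),\qquad q(s)=\tfrac14(1+m)(1-\beta).
\tag{2}
$$

Put $v=p+q$ and $b=p-q$. Then

$$
b(s)=\frac{s}{2N}-\frac{2s^3}{N^3}\ \ \text{(ordinary)},\qquad b(s)=\gamma-\frac sN\ \ \text{(check)}.
\tag{3}
$$

A *schedule* is a finite set of check times. Its risk $R$ is the probability of eventual wrong consensus, and $K_\delta$ is the least size of a schedule with $R\le\delta$. By averaging, choosing the schedule at random in advance gives no advantage. Sharing targets, samples and verifier randomness gives a coupling that is monotone in the state and in $\gamma$.

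We use two known results.

- Without checks, the recovery probability from $s=z\sqrt N+O(1)$ tends to $\Phi(\sqrt2z)$ [1, Appendix A.2].
- Suppose a martingale array has uniformly bounded increments and summed conditional variances $V_N(1+o_{\mathbb P}(1))$, where $V_N\to\infty$. After division by $\sqrt{V_N}$, it is asymptotically standard normal [11, Corollary 3.1].

### 3.1 The constant-rate pitchfork

After a single pulse of any length, the number of correct slots is stochastically below $\mathrm{Bin}(N,\frac12+\gamma)$. This law is within $O(\gamma\sqrt N)$ of the fair binomial in total variation. Every single pulse therefore has $R\ge\frac12-O(\gamma\sqrt N)$.

If instead each step is a check with probability $u$, the linear part of the drift is $(1-3u)s/(2N)$. At $u=\frac13$ it vanishes, and

$$
b(s)=\frac\gamma3-\frac{4s^3}{3N^3}.
\tag{4}
$$

The register then accumulates evidence like a random walk until $|s|$ has order $N^{3/4}$.

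### 3.2 The influence of one check

Let $T_t$ be the kernel of step $t$. Put
$$
f_t(s)=\mathbb P(\text{recovery}\mid S_t=s)-\tfrac12,\qquad \nu_t(s)=f_t(s+1)-f_t(s)\ge0,
$$
with $\nu_t=0$ outside $[-n,n-1]$. Differencing $f_t=T_tf_{t+1}$ gives, for $-n\le s<n$,

$$
\nu_t(s)=q(s)\nu_{t+1}(s-1)+[1-p(s)-q(s+1)]\nu_{t+1}(s)+p(s+1)\nu_{t+1}(s+1).
\tag{5}
$$

Let $Q_\pm$ be the kernel that writes $\pm1$ to a random slot, and set $D=Q_+-Q_-$. Then

$$
T_t=Q_-+\tfrac{1+\beta}2D,\qquad Df_t(s)=\tfrac{1-m}2\nu_t(s)+\tfrac{1+m}2\nu_t(s-1).
\tag{6}
$$

**Lemma 1 (Shape for a fair verifier).** *If $\gamma=0$, every $f_t$ is odd, and is concave on $[0,n]$.*

*Proof.* Oddness follows from symmetry. Put $d_t(s)=\nu_t(s-1)-\nu_t(s)$ and $\nabla b(s)=b(s+1)-b(s)$. For $1\le s<n$, (5) gives
$$
\begin{aligned}
d_t(s)={}&q(s-1)d_{t+1}(s-1)+[1+\nabla b(s-1)-v(s)]d_{t+1}(s)\\
&+p(s+1)d_{t+1}(s+1)+[\nabla b(s-1)-\nabla b(s)]\nu_{t+1}(s).
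\end{aligned}
$$
The coefficients are nonnegative, because $v\le\frac12$, $\nabla b\ge-1/N$, and $b$ is concave on $[0,n]$. Also $d_{t+1}(0)=0$. Start this backward induction from the function $s/N$ at a distant horizon, and let the horizon tend to infinity. ∎

## 4. The sharp budget law

**Theorem 2 (Budget above the critical scale).** *If $N\to\infty$ and $\gamma N^{3/4}\to\infty$, then*
$$
K_\delta=(1+o(1))\Big[N\log\Big(1+\frac1{2\gamma}\Big)+\frac{3z_\delta^2}{2\gamma^2}\Big].
$$

The first term is the cost of erasing the initial consensus. The following lemma shows that ordinary steps cannot reduce it.

**Lemma 3 (Initial checks).** *Fix $\epsilon\in(0,1)$. Put $\bar\gamma=\max(\gamma,N^{-1/2})$, $\Lambda=1+\frac1{2\bar\gamma}$ and $k_0=\lfloor(1-\epsilon)N\log\Lambda\rfloor$. For every schedule, except with probability $O(e^{-c_\epsilon N^{\epsilon/2}})$, we have $S_t\le-c_\epsilon N^{1/2+\epsilon/4}$ at all times by which at most $k_0$ checks have occurred.*

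*Proof.* Put $Y=N\bar\gamma-S$, and stop when $Y\le N\bar\gamma\Lambda^{\epsilon/2}$. Before that time the stated bound on $S$ holds. Let $k$ count the checks so far, and put $\theta_k=N^{-1/2}(1-1/N)^{k_0-k}$. We claim that $\exp(-\theta_kY-\frac12\sum_{j\le k}\theta_j^2)$ is a supermartingale.

At a check, the new $Y$ has mean at least $(1-1/N)Y$, and Hoeffding's lemma applies. At an ordinary step, $q/p\ge e^{|m|}\ge e^{\theta_k}$, so $e^{\theta_kS}$ is superharmonic.

Since $\sum\theta_j^2\le1$ and $Y_0=N\bar\gamma\Lambda$, the stopping probability is at most
$$
\exp\big(1-\sqrt N\bar\gamma\,[(1-o(1))\Lambda^\epsilon-\Lambda^{\epsilon/2}]\big).\qquad∎
$$

*Proof of Theorem 2.* We may pass to subsequences. Fix a small $\epsilon>0$.

**Upper bound.** After a pulse of $k$ checks,
$$
\mathbb ES_k=N\gamma\big[1-(1+\tfrac1{2\gamma})(1-\tfrac1N)^k\big],\qquad \operatorname{Var}S_k\le N.
$$
If $\gamma\sqrt N\to\infty$, a pulse of length $(1+\epsilon)N\log(1+\frac1{2\gamma})$ gives $S_k/\sqrt N\to\infty$ in probability, so $R\to0$.

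If $\gamma\sqrt N$ is bounded, begin with $\lceil\frac12N\log N\rceil$ checks, which leave $S=O_{\mathbb P}(\sqrt N)$. Then check with probability $\frac13$ for
$$
H=\big\lceil\tfrac92(z_\delta+\epsilon)^2\gamma^{-2}+\epsilon N\log N\big\rceil
$$
steps. Here $N\ll H\ll N^{3/2}$. Put $M=\omega(\sqrt H+\gamma H)$, with $\omega\to\infty$ so slowly that $HM^3/N^3=o(\sqrt H)$.

While $|S|\le M$, the cubic drift in (4) totals $o(\sqrt H)$ and each conditional variance is $\frac12+o(1)$. By Doob's inequality, this range is left with probability $o(1)$. The final state is therefore asymptotically normal with mean $\gamma H/3$ and variance $H/2\gg N$. Recovery has probability at least $\Phi(z_\delta+\epsilon)-o(1)$. This stage uses $(\frac13+o(1))H$ checks with probability tending to one, so averaging gives a deterministic schedule.

**Lower bound.** By Lemma 3, $k_0$ checks fail with probability tending to one. This settles the case $\gamma^{-2}=o(N\log N)$.

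Assume now that $\gamma^{-2}\ge cN\log N$. Then $N\log(1+\frac1{2\gamma})=\frac12N\log N+o(\gamma^{-2})$. Suppose a schedule with at most $k_0+k_1$ checks has $R\le\delta$, where $k_1=\lfloor a\gamma^{-2}\rfloor$ and $a>0$ is fixed. It suffices to show that $a\ge\frac32z_\delta^2$.

Run this schedule with advantage $\gamma'\in[0,\gamma]$, and let $F(\gamma')$ be its recovery probability. All estimates below are uniform in $\gamma'$. By (6),
$$
F'=\sum_{\text{checks }t}\mathbb E\,Df_{t+1}(S_t),\qquad F(0)\le\tfrac12 .
$$

*Step 1: influence is concentrated near a tie.* For a fair verifier, Lemma 1 gives $\nu_t(s)\le1/(1+|s|)$. In general, $\nu_t(s)$ is the probability that two coupled copies end differently. The likelihood ratio of the $O(\gamma^{-2})$ verifier outputs has bounded moments of each fixed order. Hölder's inequality therefore gives

$$
\nu_t(s)\le C_\theta(1+|s|)^{-1+\theta}\quad\text{for every }\theta>0.
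\tag{7}
$$

With Lemma 3, this shows that the first $k_0$ checks contribute $o(\sqrt N)=o(1/\gamma)$ to $F'$.

Write $\approx$ for equality up to a factor $1+o(1)$ and an additive $O(N^{-0.9})$. By (7), states with $|s|>N^{0.95}$ affect the expectations below only through the additive error. For the other states,
$$
\mathbb P(S_t=s\pm1)=(1+o(1))\,\mathbb P(S_t=s)+O(N^{-10}).
$$
To see this, condition on the state $\ell=\lceil\log^4N\rceil$ steps earlier. If $t<\ell$, both probabilities vanish. Otherwise, each relevant path has probability $1+o(1)$ times its probability under the walk with steps $(\frac14,\frac12,\frac14)$. That walk has a binomial law, whose adjacent masses have ratio $1+o(1)$ within $\ell^{3/4}$ of its mean. Its remaining mass is $O(N^{-10})$.

Put $e_t=\mathbb E\,Df_t(S_t)$ and $\xi_t=S_{t+1}-S_t-b(S_t)$. It follows that

$$
e_{t+1}\approx\mathbb E\,Df_{t+1}(S_t)\approx2\,\mathbb E[\mathbf 1_{\rm recovery}\,\xi_t].
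\tag{8}
$$

*Step 2: each influential check needs two influential ordinary steps.* Two writes commute unless they hit the same slot, so $Q_+Q_--Q_-Q_+=-D/N$. Put $w=(1+\beta)/2$ and $h=Df_{t+1}$. Then (6) gives
$$
\begin{aligned}
(DT_t-T_tD)f_{t+1}(s)=-\frac{h(s)}N&+\tfrac{1-m}2[w(s+1)-w(s)]h(s+1)\\
&+\tfrac{1+m}2[w(s)-w(s-1)]h(s-1).
\end{aligned}
$$
The left side has expectation $e_t-e_{t+1}$. The increments of $w$ vanish at checks and lie in $[0,\frac3{2N}]$ at ordinary steps. In particular $e_t\approx e_{t+1}$.

Fix $y\ge N^{-0.8}$ and follow $\log_+(e_t/y)$. It never falls at a check, and it rises by $(1+o(1))/N$ at each check with $e_t>y$. It can fall only at ordinary steps with $e_t>y$, and then by at most $(1+o(1))/(2N)$. It is eventually zero, by absorption and (7). Hence
$$
\#\{t:e_t>y\}\ge(3-o(1))\,\#\{\text{checks }t:e_t>y\}.
$$
Among the times with $e_t>N^{-0.8}$, let $J$ consist of the $3k_1$ with largest $e_t$, or all of them if there are fewer. Integrate over $y$, and use (8) and $k_1N^{-0.8}=o(1/\gamma)$. This gives
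$$
F'\le\big(\tfrac23+o(1)\big)\,\mathbb E\Big[\mathbf 1_{\rm recovery}\sum_{t\in J}\xi_t\Big]+o(1/\gamma).
$$

*Step 3: the Gaussian bound.* Each $\xi_t$ has conditional variance at most $\frac12+\gamma$. Add independent fair signs with bounded predictable amplitudes to make the total conditional variance exactly $3k_1(\frac12+\gamma)$. This does not change the last expectation.

The normalized sum is uniformly integrable and asymptotically normal. Among events of probability $F$, its integral is largest on an upper tail. With $\varphi=\Phi'$, we obtain
$$
F'\le\gamma^{-1}\big[\sqrt{2a/3}\;\varphi(\Phi^{-1}(F))+o(1)\big].
$$
Integrating while $F$ passes from $\frac12$ to $1-\delta$ gives $z_\delta\le\sqrt{2a/3}$. ∎

## 5. The stretched-exponential regime and the limit of recovery

After about $N^{3/2}$ steps, the cubic term in (4) erases old evidence. The next theorem limits what any other schedule can gain.

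**Theorem 4 (Sensitivity of an arbitrary schedule).** *There is an absolute constant $C$ such that, for large $N$, every schedule with $K$ checks satisfies*
$$
R\ge\frac12-C\gamma\min\Big\{N,\;N^{3/4}\log^{1/4}\big(2+KN^{-3/2}\big)\Big\}.
$$

*Proof outline.* The gain over $\frac12$ is at most $\gamma$ times a sum of slopes $\nu_t$ of the fair-verifier recovery function. We rescale the state so that the linear drift is always expanding, whatever the schedule. States where the slope is very small are controlled by returns to the tie. States where the recovery function has a plateau are controlled by a contraction estimate. At the remaining states, influence forces entropy production. Those with rescaled margin of order $z$ contribute $O(N^{3/4}z^{1/2})$, and the sum can be cut off at $z^2\asymp\min\{N,\log(2+KN^{-3/2})\}$. Appendix A gives the full proof.

**Theorem 5 (Budget below the critical scale).** *There are $c_\delta,C_\delta>0$ such that the following hold for large $N$. If $\gamma\le c_\delta/N$, then $K_\delta=\infty$. If $C_\delta/N\le\gamma\le N^{-3/4}$, then*
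$$
c_\delta N^{3/2}\exp\frac{c_\delta}{N^3\gamma^4}\le K_\delta\le N^{3/2}\exp\frac{C_\delta}{N^3\gamma^4}.
$$

*Proof.* Theorem 4 gives the first claim. It also gives $2+K_\delta N^{-3/2}\ge\exp(c_\delta N^{-3}\gamma^{-4})$. Pinsker's inequality for the verifier outputs gives $K_\delta\ge c_\delta\gamma^{-2}\ge c_\delta N^{3/2}$. Together these prove the lower bound.

For the upper bound, take a large $L=L(\delta)$ and put $w=L/(N\gamma)$. For $C_\delta\ge6L$ we have $w\le\frac16$, $Nw^4\ge1$ and $\gamma\le w^3$. Check each step with probability $u=(1-w^2)/(3-w^2)$. The resulting chain has the form (2), with
$$
\beta-m=\frac{m(w^2-m^2)}{3-w^2}+2u\gamma,\qquad|\beta|\le\tfrac34 .
$$
Let $\pi$ be its stationary law, and put $k(s)=\pi(s)p(s)$. Then
$$
\log\frac{k(s)}{k(s-1)}=2(\operatorname{artanh}\beta-\operatorname{artanh}m).
$$
This is $O(w^3)$ for $|m|\le3w$, and at least $c|m|^3$ for $m\le-2w$. Also $p\ge c$ for $m\le\frac12$. The hitting time $\tau$ of $s_1=\lfloor3wn\rfloor$ therefore satisfies
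$$
\mathbb E\tau=\sum_{s<s_1}\frac{\pi[-n,s]}{k(s)}\le CNw^{-2}+CN^2w^2e^{CNw^4}\le N^{3/2}e^{C'Nw^4}.
$$

Let $\pi_0$ and $k_0$ be the same objects for $\gamma=0$ and the same $u$. The law $\pi_0$ is symmetric, and $\pi_0(s)\asymp k_0(s-1)$ for $s\ge0$. The function $k_0$ increases on $[0,wn]$ and then decreases. Beyond $2wn$ it decreases geometrically, at rate at least $cw^3\ge c/(Nw)$. Hence $\pi_0[wn/2,s_1]\ge c$.

The ratio $\pi/\pi_0$ grows by a factor at least $e^{c\gamma}$ per site. Comparing the chain from $s_1$ with the stationary chain gives, for all $t$,
$$
\mathbb P_{s_1}(S_t\le wn/4)\le\frac{\pi[-n,wn/4]}{\pi[-n,s_1]}\le Ce^{-cL}\le\frac\delta4 .
$$
Stop checking after $\lceil4\mathbb E\tau/\delta\rceil$ steps. Since $wn\gg\sqrt N$, the risk is at most $\delta/2+o(1)$. Averaging gives a deterministic schedule. ∎

Theorem 5 and monotonicity in $\gamma$ give the threshold $N^{-3/4}(\log N)^{-1/4}$ for polynomial budgets. With Pinsker's bound, they also give $K_\delta\asymp N^{3/2}$ whenever $\gamma\asymp N^{-3/4}$.

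## 6. Scope and open questions

The results concern even $N$, fixed $\delta$, independent verifier errors and schedules fixed in advance. A scheduler that reads the verifier outputs can keep its own tally, which is a different problem. Our schedules need a known lower bound on $\gamma$.

Three quantities remain undetermined: the constant in the exponent of Theorem 5, the critical value of $N\gamma$, and the limit of $K_\delta/N^{3/2}$ when $\gamma N^{3/4}$ converges. Time-varying rates may improve these constants. By Theorem 4, they cannot change the scales.

## 7. Conclusion

The logarithmic mean-field cost of a weak verifier is asymptotically correct only while $\gamma^{-2}\ll N\log N$. Beyond that point the register must store evidence, and it does so best near its pitchfork. Its cost is then six times that of an external tally, down to the scale $N^{-3/4}$. Below that scale the cost becomes stretched-exponential, and below the scale $1/N$ recovery at the prescribed risk is impossible.

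## Appendix A. Proof of the sensitivity bound

In this appendix, $f,\nu,p,q,b,v$ and $T=T_t$ refer to the **fair** verifier with the given schedule. The expectation $\mathbb E$ refers to the **actual** chain. Constants are absolute and $N$ is large.

We write $x=|s|$ and $m=x/n$. Functions of $x$ under $\mathbb E$ are evaluated at $|S_t|$, and a superscript $+$ marks a value after one step. By Lemma 1, $\nu=\nu_t(x)$ is nonincreasing in $x$. We have $v=\frac12$ at checks, and $v\asymp1-m$ with $v\le\frac12$ at ordinary steps.

### A.1 Epochs and a moving scale

By (6), $\mathbb Ef_t(S_t)$ increases by $\gamma\,\mathbb EDf_{t+1}$ at a check and is otherwise constant. Hence

$$
\tfrac12-R\le\gamma\sum_{\rm checks}\mathbb E\,Df_{t+1}.
\tag{9}
$$

Put $a_t=f_t(n)$ and $\bar f=a_t-f_t(x)$. By concavity,
$$
\Delta_t:=a_{t+1}-a_t=q(n)\nu_{t+1}(n-1)\in[0,a_{t+1}/N].
$$
At a check, (5) gives $\frac12\nu\le Df_{t+1}\le4\nu+2\Delta_t$.

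Divide the steps up to the last check into *epochs* $[t_0,t_1)$, according to the dyadic interval containing $a_t$. The values $a_{t_1}$ have bounded sum. Fix an epoch and divide $f$ by $a_{t_1}$, so that $\frac13\le a_t\le1$. All time sums below run over this epoch. Let $K'$ be its number of checks, and put $A_*=2\log(2+K'N^{-3/2})$.

Every step has $q\ge(1-m)^2/4$, and a check has $q\ge\frac14$. Starting at a check, the fair chain therefore moves straight to $0$ with probability at least $e^{-CN}$. Thus $a_t\le(1-e^{-CN})a_{t+n}$ at every check. Similarly, $N$ ordinary steps absorb the chain with probability at least $e^{-CN}$. Consequently

$$
K'+\mathbb E\sum v\le e^{CN},\qquad A_*\le CN.
\tag{10}
$$

We may assume $\gamma N^{3/4}A_*^{1/4}\le c_*$ for a small constant $c_*$, since otherwise Theorem 4 is trivial. By (9) and (10), it suffices to prove

$$
\mathbb E\sum_{\rm checks}\nu\le CN^{3/4}A_*^{1/4}.
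\tag{11}
$$

Telescoping $a_t$, $\mathbb Ef_t(S_t)$ and $\mathbb E|f_t(S_t)|$ in turn shows that

$$
\mathcal E_t:=\Delta_t+\gamma\mathbf 1_{\rm check}Df_{t+1}+\mathbf 1_{x=0}\,\nu_{t+1}(0)\quad\text{satisfies}\quad\mathbb E\sum\mathcal E_t\le C.
\tag{12}
$$

Hölder's inequality for one verifier output gives, for $h\ge0$ and $A\ge1$,

$$
\mathbb E\big[(h^+)^{1+1/A}\mid S_t\big]\ge e^{-CA\gamma^2\mathbf 1_{\rm check}}(Th^+)^{1+1/A}.
\tag{13}
$$

Let $\lambda_t=1+\frac1{2N}$ at ordinary steps and $\lambda_t=1-\frac1N$ at checks. Define, backward in time,
$$
\sigma_{t_1+N}=\sqrt N,\qquad\kappa_t=\sigma_{t+1}^{-2},\qquad\lambda_t\sigma_t=(1+\kappa_t)\sigma_{t+1}.
$$
Then $\sigma_t\ge\sqrt N$ and $\sigma_t/\sigma_{t+1}=1+O(1/N)$. The rescaled margin $Z=x/\sigma_t$ satisfies $|Z^+-Z|\le C/\sigma$. For $x\ge1$,

$$
TZ^+=(1+\kappa)Z-\alpha Z^3,\qquad\alpha=\frac{2\sigma_t^3}{N^3\sigma_{t+1}}\mathbf 1_{\rm ordinary}.
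\tag{14}
$$

**Lemma 6 (Scale estimates).** *There are constants $B_0,c_0$ such that the following hold with $\phi(Z)=e^{-B_0(Z+Z^2)}$ and $z_0=c_0\sqrt N$.*

1. *If $0<Z<z_0$, then $T\phi(Z^+)\ge(1+2\kappa)\phi(Z)$.*
2. *On $[t_0,t_1]$ we have $f_t(x)\le CZ$. In particular $\sigma_t\le CN$.*
3. *A subinterval of the epoch with $\sum\kappa\le2$ has at most $CN^{3/2}$ steps.*

*Proof.* (1) Take $B_0$ large and then $c_0$ small. We have $\phi''\ge\frac12B_0^2(1+2Z)^2\phi$, and $\phi$ changes by a factor at most $2$ over one step. At a check, or if $m\le\frac12$, the variance of $Z^+$ is at least $\kappa/4$. The second-order Taylor term then exceeds the first-order loss $B_0(1+2Z)Z\kappa\phi$ by at least $2\kappa\phi$.

At an ordinary step with $m>\frac12$, we have $\kappa\le17c_0^2/N$ and $\alpha Z^2\ge1/(9N)$. So $TZ^+\le Z-1/(40\sigma)$, and convexity suffices.

(2) We may assume $0<Z<1$. Stop the fair chain when $Z$ leaves $(0,1)$, or at time $t_1+N$. By part 1, the stopped value of $1-\phi+2\phi(1)\sum\kappa$ has mean at most $1-\phi(Z)\le CZ$. This value is at least $c$ unless the chain has hit $0$, because the last $N$ steps have $\sum\kappa\ge c$. Hence $f_t(x)\le CZa_{t_1+N}\le C'Z$.

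(3) Start the fair chain from $n$ at the beginning of the subinterval, and kill it at $0$. Let $\mu_t$ be the mean of its rescaled margin. Part 2 and $a_t\ge\frac13$ give $\mu_t\ge c$. Jensen's inequality gives $\mu_{t+1}\le(1+\kappa_t)\mu_t-\alpha_t\mu_t^3$. Taking reciprocals,
$$
c\,\alpha_t\le\mu_{t+1}^{-1}-\mu_t^{-1}+C\kappa_t .
$$
Thus $\sum_{\rm ordinary}\sigma^2\le CN^3$. By Cauchy–Schwarz there are at most $CN^{3/2}$ ordinary steps. Finally, $\log\sigma$ falls by at least $1/N$ at a check and rises by at most $1/(2N)$ otherwise. Since $\sqrt N\le\sigma\le CN$, the number of checks is also $O(N^{3/2})$. ∎

Put $\bar\kappa=\kappa+N^{-3/2}$. Both $1/\sigma$ and $\gamma$ are at most $CN^{3/4}\bar\kappa$.

**Lemma 7 (Summation).** *Suppose $0\le y_t\le C$ and, with one fixed sign,*
$$
\pm(y_{t+1}-y_t)\ge(c\kappa_t-C\gamma N^{3/4}\bar\kappa_t)y_t-\epsilon_t,
$$
*where $\epsilon_t\ge0$ and $\sum\epsilon_t\le C$. Then $\sum\bar\kappa_ty_t\le C'$.*

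*Proof.* Call the sum $Y$. The hypothesis bounds both $\sum\kappa y$ and the total variation of $y$ by $C+Cc_*Y$. Cut the epoch into blocks with $\sum\kappa\in[1,2]$ and one remainder. Each piece has $\sum\bar\kappa\le C$ by Lemma 6. On a full block, $\max y$ is at most $\sum\kappa y$ plus the variation of $y$ there. So $Y\le C+Cc_*Y$, and $c_*$ is small. ∎

Put $\tilde\phi=(\phi-\phi(z_0))_+$ and $y_t=\sigma_t\nu_t(0)\,\mathbb E\tilde\phi(Z)^2$. By (5), $\nu_t(0)\le\lambda_t\nu_{t+1}(0)$. Lemma 6 and (13) with $A=1$ then give
$$
y_{t+1}-y_t\ge(\kappa-C\gamma^2)y_t-C\,\mathbb E\mathcal E_t .
$$
Therefore

$$
\mathbb E\sum\bar\kappa\,\sigma\nu_t(0)\,\tilde\phi(Z)^2\le C.
\tag{15}
$$

### A.2 Contraction of plateaus

Put $\eta(Z)=(1+Z^2)^{-1/2}$ and
$$
V_t(x)=\sum_{y\ge x}\nu_t(y)\,[\eta(Z)-\eta(y/\sigma_t)]\in[0,1].
$$

**Lemma 8 (Contraction).** *With $\eta=\eta(Z)$, we have $\eta\bar f\le C(V+\sigma\nu)$ and*
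$$
\mathbb E[V^+\mid S_t]-V\le-(c\kappa-C\gamma/\sigma)V+Cv\nu\eta^2/\sigma+C\mathcal E_t .
$$

*Proof.* For the first claim, split $\bar f=\sum_{y\ge x}\nu_t(y)$ at $y=2(1+Z)\sigma$.

For the second, let $Y$ equal $y-1$ with probability $p(y)$, equal $y+1$ with probability $q(y+1)$, and equal $y$ otherwise. Write $\mathrm E_y$ for its expectation, and put $\zeta=y/\sigma_t$. Substitute (5) into $V_t$, and use $\nu_{t+1}(x)\le3\nu$. This gives
$$
TV^+-V\le\sum_{y>x}\nu_{t+1}(y)(I_1+I_2)+Cv\nu\eta^2/\sigma+\Delta_t,
$$
where
$$
I_1=T\eta(Z^+)-\eta(Z),\qquad I_2=\mathrm E_y\,\eta(Y/\sigma_t)-\eta(y/\sigma_{t+1}).
$$
The two extra terms account for $y=x$ and $Y=n$. Consecutive increments of $\eta(\cdot/\sigma)$ are comparable, so the same substitution gives

$$
V\le C\sum_{y>x}\nu_{t+1}(y)[\eta(Z)-\eta(\zeta)]+Cv\nu\eta^2/\sigma.
\tag{16}
$$

We have $\eta'=-Z\eta^3$ and $\eta''=(2Z^2-1)\eta^5$. Also $\mathrm E_yY=y-b(y)+O(1/N)$ and $\zeta/N\le1/\sigma$. Taylor expansion with (14) gives
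$$
\begin{aligned}
I_1&=-\kappa\eta(Z)+\alpha Z^4\eta(Z)^3+O(\kappa\eta(Z)^3),\\
I_2&=\kappa\eta(\zeta)-\alpha\zeta^4\eta(\zeta)^3+O(\kappa\eta(\zeta)^3).
\end{aligned}
$$

We also need the sign of $I_1$ for bounded $Z$. The second moment $M=T(Z^+-Z)^2$ is at most $\frac34\kappa$. Either $M\ge\kappa/4$, or $m>\frac12$ and hence $Z\ge c$. Therefore
$$
I_1-\alpha Z^4\eta^3\le-\tfrac14\kappa Z^2\eta^3-\tfrac12M\eta^5+O(\kappa\eta^4/\sigma)\le-c\kappa\eta .
$$
Since $Z^4\eta(Z)^3$ is increasing, these estimates combine to give
$$
I_1+I_2\le-c\kappa[\eta(Z)-\eta(\zeta)]+C\kappa\eta^3\,\mathbf 1\{\zeta\le C(1+Z)\}.
$$
The indicator holds for at most $\min\{C(1+Z)\sigma,\,n-x\}\le C'v(1+Z)\sigma$ values of $y$. With (16), this proves the claim for $T$.

At a check, the bias adds $\gamma DV_{t+1}$. Its absolute value is at most $C\gamma\eta\bar f_{t+1}(x)/\sigma$. Now use $\bar f_{t+1}(x)\le2(\bar f+\Delta_t)$ and the first claim. ∎

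### A.3 Influence and entropy production

Fix $z,A\ge1$. Put
$$
U=\bar f+e^{-A},\qquad r=v\Big[\frac{m^2}N+\kappa\frac{zZ}{(z+Z)^2}\Big].
$$
Let $J$ equal $1$ if the step moves the chain, and $v$ if it does not. Then $TJ^2\le2v$.

**Lemma 9 (A weighted slope).** *There is a weight $\rho_t(x)\asymp x+1$ such that $W=\rho\nu$ has the following property. For $1\le x<n$, some function $\ell$ of the step satisfies*
$$
W\le T[\ell W^+],\qquad|\ell-1|\le CJ/x,\qquad T\ell\le1-cr+Cv/x^2 .
$$

*Proof.* By (5), $\nu\le T[\ell_0\nu^+]$, where for a large constant $B_1$,
$$
\ell_0(-1)=1,\qquad\ell_0(0)=1-\frac{q(x+1)-q(x)}{1-v},\qquad\ell_0(1)=\max\Big\{\frac{p(x+1)}{p(x)},\,1-\frac{B_1}N\Big\}.
$$
For small constants $\epsilon_0,\epsilon_1$, set
$$
\rho=\epsilon_0(x+1)\big(1-\tfrac{m^2}3\big)e^{\epsilon_1\chi},\qquad\chi=-(1-m^2)\frac z{z+Z},\qquad\ell=\ell_0\frac\rho{\rho^+}.
$$
Each factor of $\ell$ is $1+O(J/x)$. Expanding to first order,
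$$
T\ell-1=G-\epsilon_1T(\chi^+-\chi)+O(v/x^2),\qquad G=T\ell_0-1-\frac bx\cdot\frac{1-m^2}{1-m^2/3}.
$$

If the maximum is attained by its first entry, then $v\ge c/B_1$ and $T\ell_0-1=b(x+1)-b(x)$. For both types of step, (3) gives
$$
G=-\frac{2m^2}{N(3-m^2)}+O(N^{-2}).
$$
Otherwise $1-m\le C/B_1$ and $T\ell_0-1=q(x)-q(x+1)-B_1p/N$. At a check this is at most $-1/(2N)$, and the remaining term of $G$ is $O(1/(B_1N))$. At an ordinary step it is at most $(C-B_1/2)v/N$, and $b\ge0$. In all cases $G\le-cvm^2/N+Cv/x^2$.

Finally, (14) and $|b|\le Cvm$ give
$$
T(\chi^+-\chi)=(1-m^2)\kappa\frac{zZ}{(z+Z)^2}+O\Big(\frac{vm^2}N+\frac v{x^2}\Big).
$$
Use $(1-m^2)\kappa\ge v\kappa-vm^2/N$ and take $\epsilon_1$ small. ∎

**Lemma 10 (Entropy bound).** *For each fixed $c_1>0$,*

$$
\mathbb E\sum v\nu\Big(\frac z\sigma+\frac{z^{3/2}}{N^{3/4}}\Big)\mathbf 1\{Z\ge z,\ x\nu\ge c_1U\}\le C(c_1)A.
\tag{17}
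$$

*Moreover,*

$$
\mathbb E\sum\mathbf 1_{x\ge1}\frac{v\nu^2}{U+\Delta_t}\le CA.
\tag{18}
$$

*Proof.* **Entropy.** For $x\ge1$ put
$$
\hat U=TU^+=U+\Delta_t,\qquad\mathcal D=T\frac{(U^+-\hat U)^2}{U^++\hat U},
$$
and set $\mathcal D=0$ at $x=0$. Then $T[U^+\log U^+]\ge\hat U\log\hat U+\mathcal D/2$. On $[e^{-A},2]$, the function $u\log u$ is bounded and $CA$-Lipschitz. Telescoping with (12) gives $\mathbb E\sum\mathcal D\le CA$.

Let $1\le x<n$. Put $P=\nu/\hat U\le1$ and $\Gamma=T[J|U^+-\hat U|]$. By (5) and monotonicity of the slope,
$$
v\nu\le C[p\,\nu_{t+1}(x)+q\,\nu_{t+1}(x-1)]\le2C\Gamma .
$$
Cauchy–Schwarz gives $\Gamma^2\le\mathcal D(4v\hat U+\Gamma)$. Multiplying this by $P$ and using the previous display, we get

$$
vP^2\hat U\le CP\Gamma\le C'\mathcal D.
\tag{19}
$$

This proves (18).

**One fair step.** Define
$$
\Psi(U,W)=W-U\log(1+W/U)\asymp\frac{W^2}{U+W}.
$$
Concavity gives $W\le C$, so $|\partial_U\Psi|\le CA$. Put
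$$
k=\frac W{\hat U},\qquad\vartheta=\frac k{1+k},\qquad Q=\frac{1+W^+/U^+}{1+k}.
$$
Direct substitution gives
$$
T\Psi^+-\Psi(\hat U,W)=\vartheta(TW^+-W)+T[U^+(Q-1-\log Q)]
$$
and $\vartheta W^+=kU^+(Q-1)+\vartheta kU^+$.

By Lemma 9, $TW^+-W\ge T[(1-\ell)W^+]$. The function $\ell$ does not depend on $\epsilon_0$, so for small $\epsilon_0$ the quantity $j=k(1-\ell)$ satisfies $|j|\le PJ/2$. For $|j|\le\frac12$,
$$
(1+j)(Q-1)-\log Q\ge\log(1+j)-j\ge-j^2 .
$$
Consequently
$$
T\Psi^+-\Psi(\hat U,W)\ge\vartheta W(1-T\ell)-P^2T[J^2U^+]-P\Gamma .
$$
Here $\vartheta W\ge\Psi(\hat U,W)$ and $\vartheta W/x^2\le CP^2\hat U$. Also $T[J^2U^+]\le2v\hat U+\Gamma$. By Lemma 9 and (19), with $\Psi=\Psi(U,W)$,
$$
T\Psi^+\ge(1+cr)\Psi-C\mathcal D-CA\mathcal E_t .
$$
This also holds at $x=n$, where $\Psi=0$, and at $x=0$, where $\Psi\le C\mathcal E_t$.

**The bias.** Put $\Theta_A=\Psi^{1+1/A}$, which is at most $C\Psi$. By (13), convexity and telescoping,

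$$
\mathbb E\sum r\,\Theta_A\le CA(1+Y_A),\qquad Y_A=\gamma^2\,\mathbb E\sum_{\rm checks}\Theta_A.
\tag{20}
$$

At a check, $\gamma^2\Theta_A\le C\gamma\nu$ if $x\le1/\gamma$, and $\gamma^2\le N^3\gamma^4r$ otherwise. Hence
$$
Y_{A_*}\le C+CN^3\gamma^4A_*(1+Y_{A_*}).
$$
Since $c_*$ is small, $Y_{A_*}\le C$.

For general $A$ we have $\Theta_A\le C(\Theta_{A_*}+e^{-A_*})$. Indeed, if $\Psi\ge e^{-A_*}$ then $W\ge e^{-A_*}$, so replacing $A$ by $A_*$ reduces $\Psi$ by at most a constant factor. As $\gamma^2K'e^{-A_*}\le1$, it follows that $Y_A\le C$ for all $A$.

If $x\nu\ge c_1U$, then $\Theta_A\ge cx\nu$. If $Z\ge z$, the weighted arithmetic–geometric mean inequality gives
$$
xr\ge cv\Big(\frac z\sigma+\frac{z^3\sigma^3}{N^3}\Big)\ge c'v\Big(\frac z\sigma+\frac{z^{3/2}}{N^{3/4}}\Big).
$$
So (20) implies (17). ∎

### A.4 Composition

Fix a large constant $B$ and a small constant $\epsilon$. Call a pair $(t,x)$

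- *low* if $\nu\le\nu_t(0)e^{B(1-Z^2)}$, which includes all pairs with $Z\le1$;
- *flat* if it is not low and $\sigma\nu\le\epsilon V$;
- *steep* otherwise.

**Low pairs.** If $Z\le z_0/2$, then $\nu\le C\nu_t(0)\tilde\phi^2$ and (15) applies. If $Z>z_0/2$, then $\nu\le e^{B-Bc_0^2N/4}$ and (10) applies. For large $B$,

$$
\mathbb E\sum v\nu\,(\sigma^{-1}+N^{-3/4})\mathbf 1_{\rm low}\le C.
\tag{21}
$$

**Steep pairs.** Here $Z>1$, and Lemma 8 gives $x\nu\ge c\bar f$. Concavity gives $x\nu\ge f_t(x)e^{-BZ^2}$. Since $f_t+\bar f\ge\frac13$, we have $x\nu\ge c(\bar f+e^{-BZ^2})$. Apply (17) with $A=4Bz^2$:

$$
\mathbb E\sum v\nu\Big(\frac z\sigma+\frac{z^{3/2}}{N^{3/4}}\Big)\mathbf 1\{\text{steep},\ z\le Z\le2z\}\le Cz^2.
\tag{22}
$$

Summing over dyadic $z$, the steep pairs with $Z\le\sqrt{A_*}$ contribute at most $CN^{3/4}A_*^{1/4}$ to (11). So do those with $Z>\sqrt{A_*}$ and $\bar f\ge e^{-A_*}$, by (17) with $z^2=A=A_*$. By (18) and Cauchy–Schwarz, the remaining steep pairs contribute at most
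$$
C\sqrt{A_*(K'e^{-A_*}+1)}\le CN^{3/4}.
$$

**Flat pairs.** Consider the error term $Cv\nu\eta^2/\sigma$ in Lemma 8. On flat pairs it is at most half of $c\kappa V$, provided $\epsilon$ is small. On low pairs its expected sum is bounded, by (21). On steep pairs its expected sum is at most $C\sum_{z=1,2,4,\dots}z^{-1}$, by (22).

Lemma 7 therefore applies to $y_t=\mathbb EV_t$, and gives $\sum\bar\kappa\,\mathbb EV\le C$. Flat pairs have $\nu\le CN^{3/4}\bar\kappa V$, so they contribute at most $CN^{3/4}$.

The three estimates give (11), and hence Theorem 4. ∎
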